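\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{A Quadratic Lower Bound on the Order of Continuous Online Observers for Time Varying Systems with One Unstable Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tangent space observers replace the $n\times n$ Riccati equation of the Kalman--Bucy filter by $O(nk)$ states, where $k$ is the number of non-stable directions. This paper shows that such a saving is impossible for the class of uniformly detectable systems, even if $k=1$. The observers considered receive the system matrices online, and their state depends continuously on them. For every such observer with at most $c_0n^2$ states, where $c_0$ is a small absolute constant, and for every initialization, there is a system with a scalar output and one unstable direction on which the error grows exponentially along a sequence of times. Furthermore, a single random system with negative Lyapunov exponents and a bounded unknown input makes the error or the internal state of every continuous time invariant observer of this order almost surely unbounded, even if the observer is randomized. The coefficient bounds and detectability constants are independent of $n$. The examples need an arbitrarily small overshoot in the stable directions and, for a fixed overshoot, coefficient derivatives of size $O(\log n)$. For systems without overshoot, with given bounds on the coefficients and their derivatives, a robust observer of order $O(nk)$ is constructed.
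\end{abstract}

\noindent\textbf{Key words.} linear time varying system, observer order, Riccati equation, detectability, Lyapunov exponents, waist inequality

\section{Introduction}
Linear time varying (LTV) estimation problems arise from parameter varying plants and from linearization along a trajectory. In both cases the system matrices usually become known only while the observer is running. The Kalman--Bucy filter handles this situation for every bounded and uniformly detectable system. Its Riccati equation, however, has $n(n+1)/2$ states, which is prohibitive for large models.

Many large models have only a few non-stable directions, say $k$, and a number of observers exploit this in order to work with $O(nk)$ states. Examples are assimilation in the unstable subspace~\cite{TP}, the tangent space observer of Frank and Zhuk~\cite{FZ}, and low rank filters based on Oja's flow~\cite{Ohki}. Tranninger, Zhuk, Steinberger, Fridman and Horn~\cite{TZSFH} ask when the observer of~\cite{FZ} is bounded input bounded state (BIBS) stable with respect to unknown inputs. Negative Lyapunov exponents of the error system are not enough for this, and a strong regularity condition is imposed. In~\cite{TSSHP}, uniform exponential stability is obtained from a reduced Riccati equation, provided that the reduced system is uniformly completely observable and the Bohl exponents of the neglected directions are negative. Both guarantees involve conditions along the particular frame which the observer computes. That transient growth in neglected directions can be harmful is also documented in~\cite{GCB}. This leaves a basic question: do detectability and a small number of non-stable directions, which are properties of the plant alone, suffice for \emph{some} robust observer that is much smaller than the Kalman--Bucy filter?

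This work answers the question in the negative for observers that receive the system matrices online and whose state depends continuously on them. No linearity, frame or gain structure is assumed. The class of systems is described by a uniform detectability condition and by the bound
\begin{equation}\label{eq:sv}
\sigma_{k+1}\bigl(\Phi_A(t,s)\bigr)\le K e^{-(t-s)},\qquad t\ge s\ge0,
\end{equation}
on the singular values of the transition matrix. Three results are proved.
\begin{enumerate}
\item[i)] For $k=1$ and every $K>1$, an observer that works for the whole class needs more than $c_0n^2$ states, even for a scalar output and without unknown inputs (Theorem~\ref{thm:main}). The order of the Kalman--Bucy filter is thus optimal up to a constant factor. The coefficients and the detectability constants are bounded independently of $n$ and $K$. The derivatives of the coefficients are bounded by $b_K\log n$.
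\item[ii)] Random initial frames and random restarts do not restore BIBS stability. There is one random system in this class, with negative Lyapunov exponents and a bounded input, on which the error or the state of every continuous, time invariant, possibly randomized observer of order at most $c_0n^2$ is almost surely unbounded (Theorem~\ref{thm:bibs}).
\item[iii)] The condition $K>1$ is sharp. For $K=1$ and given bounds on the coefficients and their derivatives, a deterministic observer of order $O(nk)$ has a BIBS stable error system. Its order does not depend on the bound for the derivatives (Theorem~\ref{thm:design}).
\end{enumerate}
The absolute constant $c_0$ obtained below is very small. The first two results concern the rate of growth in $n$ and give no useful numerical bound in practical dimensions.

The closest lower bounds appear to be the quadratic memory bounds for streaming linear regression~\cite{DKS,SSV}. They count bits, and the unknown there is a constant vector, so that all $n$ directions are non-stable. Here only one direction is unstable, and a stabilizing gain is a single vector. The difficulty is that an observer with few states cannot find this vector, although it sees all coefficients. The proof hides the vector in the fibers of the observer's transition maps by means of Gromov's waist inequality~\cite{Gromov,Klartag}. Its first step is a nonlinear counterpart of an observation in~\cite{CDD}: the kernel of a linear map with few rows almost contains a coordinate vector. Measuring information by the dimension of a continuous encoding goes back to the theory of nonlinear widths~\cite{DHM}.

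Section~\ref{sec:prelim} defines the systems and observers, and Section~\ref{sec:hidden} constructs couplings that an observer cannot tell apart. The lower bound is proved in Section~\ref{sec:order} and extended to randomized observers in Section~\ref{sec:bibs}. Section~\ref{sec:design} contains the observer for $K=1$, and Section~\ref{sec:conclusion} lists open questions.

\paragraph{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Distances from matrices to sets of matrices refer to $\|\cdot\|_F$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ of symmetric matrices are in decreasing order. The transition matrix of $\dot x=A(t)x$ is $\Phi_A(t,s)$. A fiber of a map is the preimage of a point. Throughout, $\chi$ is a fixed smooth function with support in $(0,1)$, $0\le\chi\le2$ and $\int\chi=1$.

\section{Preliminaries}\label{sec:prelim}
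\subsection{Systems with Few Non-Stable Directions}
Consider, for $t\ge0$, the system
\begin{equation}\label{eq:sys}
\dot x=A(t)x+w(t),\qquad y=C(t)x,
\end{equation}
with state $x\in\R^n$, output $y\in\R^r$ and unknown input $w$.

\begin{definition}[System class]\label{def:class}
A continuously differentiable pair $(A,C)$ belongs to $\Sigma_n(k,K,a,b)$ if
\begin{enumerate}
\item[(i)] $\|A(t)\|,\|C(t)\|\le a$ and $\|\dot A(t)\|,\|\dot C(t)\|\le b$ for all $t$;
\item[(ii)] inequality~\eqref{eq:sv} holds;
\item[(iii)] there is a piecewise continuous $L$ with $\|L(t)\|\le a$ and $\|\Phi_{A-LC}(t,s)\|\le ae^{-(t-s)}$ for all $t\ge s\ge0$.
\end{enumerate}
\end{definition}

Condition (ii) says that on each time interval a subspace of codimension $k$ decays exponentially, with overshoot $K$. Condition (iii) is uniform exponential detectability, and it forces $a\ge1$. The decay rate is normalized to one by the choice of the time unit.

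\subsection{Observers and Their Order}
The data available to an observer are $\nu=(A,C,y)$.

\begin{definition}[Online observer]\label{def:obs}
An observer of order $m\ge1$ consists of a set $\Xi\subset\R^m$, transition maps and an output map,
\[
\xi(t)=\varphi_{t,s}\bigl(\xi(s),\nu|_{[s,t]}\bigr)\in\Xi,\qquad \hat x(t)=\eta\bigl(t,\xi(t),\nu(t)\bigr).
\]
The transition maps are defined for all states and all continuous data, and they are consistent under concatenation of time intervals. For fixed $s,t,\xi$, the map
\begin{equation}\label{eq:cont}
A|_{[s,t]}\longmapsto\varphi_{t,s}\bigl(\xi,(A,0,0)\bigr)
\end{equation}
is required to be continuous in the supremum norm. The estimation error is $e=x-\hat x$.
\end{definition}

The observer may be designed with knowledge of $n,k,K,a,b$, but it has no preview of $A$ and $C$. Every forward complete equation $\dot\xi=f(t,\xi,A,C,y)$ with locally Lipschitz $f$ is covered, and so are sampled schemes with continuous updates. Continuity is only demanded while nothing is measured, so discontinuous output injection is allowed. For instance, the observer of~\cite{FZ,TZSFH} has state $(\hat x,Q)$ with $Q\in\R^{n\times k}$ and order $n(k+1)$. Some regularity is indispensable, since otherwise a whole matrix could be stored in the digits of one real number.

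The following upper bound is classical, see e.g.~\cite{RPK}. A proof is included to show that the constants do not depend on $n$.

\begin{proposition}[Kalman--Bucy filter]\label{prop:kb}
The observer
\[
\dot{\hat x}=A\hat x+PC^T(y-C\hat x),\qquad \dot P=AP+PA^T-PC^TCP+I,\qquad P(0)=I,
\]
has order $n(n+3)/2$. There are $\gamma,\mu>0$, depending only on $a$, such that on $\Sigma_n(k,K,a,b)$ one has $\|P(t)\|\le\gamma$ and $\|e(t)\|\le\gamma\bigl(e^{-\mu t}\|e(0)\|+\sup\|w\|\bigr)$.
\end{proposition}
\begin{proof}
Completing the square gives $\dot P\preceq(A-LC)P+P(A-LC)^T+LL^T+I$. Hence $P\preceq pI$, with $p$ depending only on $a$. The inverse $W=P^{-1}$ solves $\dot W=-WA-A^TW+C^TC-W^2$, so its largest eigenvalue cannot cross $3a$. Finally, $V=e^TWe$ satisfies
\[
\dot V=-\|Ce\|^2-\|We\|^2+2e^TWw\le-\frac{V}{2p}+2\|w\|^2. \qedhere
\]
\end{proof}

\subsection{Probabilistic Tools}
\begin{theorem}[Gaussian waist inequality, {\cite{Gromov}, \cite[Theorem 1.1]{Klartag}}]\label{thm:waist}
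Let $1\le m\le D$ and let $f:\R^D\to\R^m$ be continuous. Then $f$ has a fiber $\mathcal F$ such that
\[
\Prob\bigl(\dist(g_D,\mathcal F)\le\rho\bigr)\ge\Prob\bigl(\|g_m\|\le\rho\bigr)\quad\text{for all }\rho>0,
\]
where $g_D$ and $g_m$ are standard Gaussian vectors in $\R^D$ and $\R^m$. In particular, $\E\dist(g_D,\mathcal F)^2\le m$.
\end{theorem}

Two tail bounds are needed as well. If $G\in\R^{d\times d}$ has independent $\mathcal N(0,1/d)$ entries, then by~\cite[Theorem II.13]{DS}
\begin{equation}\label{eq:gauss}
\Prob(\|G\|>2+\rho)\le e^{-d\rho^2/2}.
\end{equation}
If $Z_1,\dots,Z_l\in\R^{d\times d}$ are independent, have mean zero and satisfy $\|Z_j\|\le6$, then the matrix Hoeffding inequality~\cite[Theorem 1.3]{Tropp}, applied to their symmetric dilations, gives
\begin{equation}\label{eq:hoeff}
\Prob\bigl(\|Z_1+\dots+Z_l\|\ge\rho\bigr)\le2d\,e^{-\rho^2/(288\,l)}.
\end{equation}

\section{Couplings Hidden from an Observer}\label{sec:hidden}
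This section shows that an observer of low order ends up in the same state for many coefficient functions, whose effects on the plant are different and essentially of rank one. A single continuous map is treated first.

\subsection{Static Case}
Let $\mathcal B=\{X\in\R^{d\times d}:\|X\|\le3\}$, and let $g\sim\mathcal N(0,I/d)$ be a random vector in $\R^d$.

\begin{lemma}[Rank one directions in a fiber]\label{lem:static}
Let $1\le m\le d^2$ and let $f:\mathcal B\to\R^m$ be continuous. There are a fiber $\mathcal F$ of $f$ and a matrix $\bar X\in\conv\mathcal F$ such that all orthonormal vectors $v_1,\dots,v_N\in\R^d$ satisfy
\begin{equation}\label{eq:static}
\sum_{i=1}^N\E\dist\bigl(\bar X+gv_i^T,\conv\mathcal F\bigr)^2\le\frac{6m}{d}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi$ truncate the singular values of a matrix at $3$. This is the nearest point projection onto the convex set $\mathcal B$, so it does not increase Frobenius distances. Let $G$ be as in~\eqref{eq:gauss}. By Theorem~\ref{thm:waist}, $f\circ\pi$ has a fiber $\mathcal F_0$ with $\E\dist(G,\mathcal F_0)^2\le m/d$. The set $\mathcal F=\pi(\mathcal F_0)$ is a nonempty compact fiber of $f$, and
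\[
\dist(G,\mathcal F)\le\|G-\pi(G)\|_F+\dist(G,\mathcal F_0).
\]
By~\eqref{eq:gauss},
\[
\E\|G-\pi(G)\|_F^2\le d\int_0^\infty2\rho\,e^{-d(1+\rho)^2/2}\,d\rho\le2e^{-d/2}\le\frac2d .
\]
Let $Y\in\mathcal F$ be a measurably chosen nearest point to $G$, and put $Z=Y-G$. Then $\E\|Z\|_F^2\le(2m+4)/d\le6m/d$. Define $\bar X=\E Y=\E Z$.

Given $v_1,\dots,v_N$, the vectors $g_i=Gv_i$ are independent copies of $g$, and $\E[G\mid g_i]=g_iv_i^T$. With $Z_i=\E[Z\mid g_i]-\E Z$, it follows that almost surely
\[
\bar X+g_iv_i^T+Z_i=\E[Y\mid g_i]\in\conv\mathcal F .
\]
The matrix $Z_i$ is the orthogonal projection in $L^2$ of $Z$ onto the centered functions of $g_i$. By independence these subspaces are mutually orthogonal. Bessel's inequality yields $\sum_i\E\|Z_i\|_F^2\le\E\|Z\|_F^2$, which proves~\eqref{eq:static}.
\end{proof}

\subsection{Dynamic Case}
Points of the convex hull are now realized by switching between points of the fibers. This is the relaxation idea of control theory, made quantitative by random sampling as in Maurey's empirical method.

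Fix $K>1$ and set
\begin{equation}\label{eq:const}
M=e^{29},\quad c_0=10^{-5}M^{-2},\quad d=\lfloor n/2\rfloor,\quad N=\lfloor d/8\rfloor,\quad \delta=\min\{1,(K-1)/2\}.
\end{equation}
If $1\le m\le c_0n^2$, then $N\ge65$, $m\le d^2$ and $Nd\ge n^2/81$. In particular,
\begin{equation}\label{eq:msmall}
48M^2m/d<N/8 .
\end{equation}
Let $J$ be the smallest even integer with
\begin{equation}\label{eq:J}
J\ge\frac{50M}{\delta},\qquad 2dJ\exp\Bigl(-\frac{J}{288}\Bigl(\frac{\delta}{8M}\Bigr)^2\Bigr)<1 .
\end{equation}
There is a constant $b_K$, depending only on $K$, such that $24MJ\max|\dot\chi|\le b_K\log n$.

Fix two orthogonal coordinate subspaces of $\R^n$ of dimension $d$, called source and target, and identify each with $\R^d$. A matrix $B\in\R^{d\times d}$ is identified with the $n\times n$ matrix that maps the source to the target by $B$ and vanishes on the remaining coordinates. The product of two such matrices is zero. Consequently,
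\begin{equation}\label{eq:shear}
A(t)=-8I+B(t)\quad\text{implies}\quad\Phi_A(t,s)=e^{-8(t-s)}\Bigl(I+\int_s^tB(\tau)\,d\tau\Bigr).
\end{equation}

\begin{definition}[Coupling]\label{def:coupling}
Let $u$ lie in the target and $v$ in the source. A $(u,v)$-coupling on $[t_0,t_0+1]$ is a smooth function $B$ that vanishes near both endpoints and satisfies $\|B\|\le24M$, $\|\dot B\|\le b_K\log n$ and
\begin{equation}\label{eq:coupling}
\Bigl\|\int_s^tB(\tau)\,d\tau-M\bigl(\theta(t)-\theta(s)\bigr)uv^T\Bigr\|\le t-s+\delta,\qquad t_0\le s\le t\le t_0+1,
\end{equation}
for some nondecreasing function $\theta$ with $\theta(t_0)=0$ and $\theta(t_0+1)=1$.
\end{definition}

\begin{lemma}[Hidden couplings]\label{lem:dynamic}
Let an observer of order $m\le c_0n^2$ be in state $\xi$ at time $t_0$. There is a state $\xi^+$ such that, among any $N$ orthonormal source vectors, more than half are vectors $v$ with the following property. For every subspace $V$ of the target with $\dim V\le d/2$, there are a target vector $u$ and a $(u,v)$-coupling $B$ with
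\[
\|u\|\le2,\qquad\dist(u,V)\ge\tfrac12,\qquad\varphi_{t_0+1,t_0}\bigl(\xi,(-8I+B,0,0)\bigr)=\xi^+ .
\]
\end{lemma}
\begin{proof}
Shift time so that $t_0=0$, and divide $[0,1]$ into $J$ slots of equal length. In slot $j$ use
\begin{equation}\label{eq:pulse}
B(t)=4M\bigl[\chi(2Jt-2j+2)X_j-\chi(2Jt-2j+1)\bar X_j\bigr],\qquad X_j,\bar X_j\in\mathcal B .
\end{equation}
The two pulses occupy the two halves of the slot, and the integral over the slot is $\frac{2M}{J}(X_j-\bar X_j)$. The bounds on $B$ and $\dot B$ in Definition~\ref{def:coupling} hold.

Set $\xi_0=\xi$, and suppose that the state $\xi_{j-1}$ at the beginning of slot $j$ has been fixed. By~\eqref{eq:cont}, the state in the middle of the slot is a continuous function of $X_j\in\mathcal B$. Let $\mathcal F_j$ and $\bar X_j$ be given by Lemma~\ref{lem:static} for this function. With this $\bar X_j$ in~\eqref{eq:pulse}, all $X_j\in\mathcal F_j$ lead to the same state $\xi_j$ at the end of the slot. Put $\xi^+=\xi_J$. Every choice $(X_1,\dots,X_J)\in\mathcal F_1\times\dots\times\mathcal F_J$ leads from $\xi$ to $\xi^+$.

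Let $v_1,\dots,v_N$ be orthonormal. Call slot $j$ bad for $(u,v_i)$ if
\[
\dist(\bar X_j+uv_i^T,\conv\mathcal F_j)>\frac1{2M},
\]
and let $p_i$ be the probability that more than half of the slots are bad for $(g,v_i)$. Two applications of Markov's inequality, with~\eqref{eq:static} and~\eqref{eq:msmall}, give
\[
\sum_ip_i\le2\cdot4M^2\cdot\frac{6m}{d}<\frac N8 .
\]
Hence $p_i<1/4$ for more than half of the indices. Fix such an index, write $v=v_i$, and let $V$ be given. One has $\Prob(\|g\|>2)\le1/4$. The variable $\dist(g,V)^2$ has mean at least $1/2$ and variance at most $2/d$, so $\Prob(\dist(g,V)<1/2)\le32/d<1/4$. Therefore some $u$ satisfies $\|u\|\le2$ and $\dist(u,V)\ge1/2$ and has at least $J/2$ slots that are not bad.

Declare exactly $J/2$ of those slots active. For an active slot, choose $T_j\in\conv\mathcal F_j$ with $\|T_j-\bar X_j-uv^T\|\le1/(2M)$. For every other slot, set $T_j=\bar X_j$. Draw independent random matrices $X_j\in\mathcal F_j$ with $\E X_j=T_j$. By~\eqref{eq:hoeff}, \eqref{eq:J} and a union bound, some realization satisfies
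\begin{equation}\label{eq:round}
\Bigl\|\sum_{j\le l}(X_j-T_j)\Bigr\|\le\frac{\delta J}{8M},\qquad l=1,\dots,J .
\end{equation}
Use this realization in~\eqref{eq:pulse}, and let $\theta(t)$ be $2/J$ times the number of active slots completed by time $t$.

To verify~\eqref{eq:coupling}, round $s$ and $t$ down to slot boundaries. This changes the integral by at most $24M/J$ and does not change $\theta$. Replacing $X_j$ by $T_j$ then costs at most $\delta/2$ by~\eqref{eq:round}. Replacing $T_j-\bar X_j$ by $uv^T$ costs at most $1/J$ per active slot, hence at most $t-s+1/J$ in total. The sum is at most $t-s+\delta/2+25M/J\le t-s+\delta$.
\end{proof}

The state $\xi^+$ depends neither on $u$ nor on $v$. Couplings on two consecutive intervals can therefore be selected in reverse chronological order. This is used next to make the outputs of different plants agree exactly.

\section{Detectability and Observer Order}\label{sec:order}

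\begin{theorem}[Quadratic lower bound]\label{thm:main}
There are absolute constants $c_0,a_0>0$ and, for each $K>1$, a constant $b_K$ such that the following holds for
\[
\Sigma^*=\Sigma_n(1,K,a_0,b_K\log n).
\]
For every observer of order $m\le c_0n^2$ for scalar outputs, in the sense of Definition~\ref{def:obs}, and every initial observer state, there are a smooth pair $(A,C)\in\Sigma^*$ with $r=1$ and a unit vector $x(0)$ such that, with $w=0$,
\begin{equation}\label{eq:div}
\|e(t)\|\ge e^{t},\qquad t=3,6,9,\dots
\end{equation}
Moreover, $\dot x=A(t)x$ has an exponential dichotomy with a one-dimensional unstable subspace.
\end{theorem}

Together with Proposition~\ref{prop:kb}, this places the least order of an observer with bounded error on $\Sigma^*$ between $c_0n^2$ and $n(n+3)/2$.

\begin{proof}
Use the constants~\eqref{eq:const}. Time is divided into stages $[3l,3l+3]$, $l=0,1,\dots$ In even stages the first $d$ coordinates form the source and the next $d$ the target. In odd stages the roles are exchanged. A stage begins with two couplings, during which $A=-8I+B$ and $C=0$. It ends with a measurement interval, during which $A=-8I$. Write
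\[
\zeta(t)=e^{8t}x(t),\qquad\Psi(t,s)=e^{8(t-s)}\Phi_A(t,s).
\]

\emph{Step 1: construction.} A history is a pair $(A,C)$ on an initial time interval, together with a solution of~\eqref{eq:sys} for $w=0$. The construction maintains, at time $3l$, a family of $N$ histories which all lead the observer to the same state, and orthonormal source vectors $v_1,\dots,v_N$ with
\begin{equation}\label{eq:inv}
|v_i^T\zeta_i(3l)|\ge\max\Bigl\{\frac{\|\zeta_i(3l)\|}{20},\Bigl(\frac M5\Bigr)^l\Bigr\},\qquad i=1,\dots,N .
\end{equation}
For $l=0$, take any orthonormal source vectors and $x_i(0)=v_i$.

Apply Lemma~\ref{lem:dynamic} at time $3l$, and again at time $3l+1$ to the resulting state. Each application admits more than half of the vectors $v_i$, so both admit a common one. Select the corresponding history and drop the others. Write $v=v_i$, $\zeta=\zeta_i(3l)$ and $\beta=|v^T\zeta|$, so that $\|\zeta\|\le20\beta$.

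On the \emph{second} interval $[3l+1,3l+2]$, choose successively $(u_j,v)$-couplings $B_j$, $j=1,\dots,2N$, as in the lemma, with
\begin{equation}\label{eq:indep}
\dist\bigl(u_j,\spn\{u_1,\dots,u_{j-1}\}\bigr)\ge\tfrac12 .
\end{equation}
Let $S_j$ be the integral of $B_j$. The subspace $V=\spn\{u_j,S_j\zeta:1\le j\le2N\}$ of the target has dimension at most $4N\le d/2$. On the \emph{first} interval $[3l,3l+1]$, now choose a $(u_0,v)$-coupling $B_0$ as in the lemma with $\dist(u_0,V)\ge1/2$, and let $S_0$ be its integral. Let $c$ be the normalized component of $u_0$ orthogonal to $V$. Then
\begin{equation}\label{eq:c}
c^TS_j\zeta=0,\qquad c^T(u_0+u_j)\ge\tfrac12,\qquad j=1,\dots,2N .
\end{equation}

The $j$-th continuation of the selected history uses $B_0$, then $B_j$, and then the output matrix $C(t)=\chi(t-3l-2)c^T$. By~\eqref{eq:shear} and~\eqref{eq:coupling}, its scaled state during the measurement interval is
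\begin{equation}\label{eq:next}
\zeta_j^+=(I+S_0+S_j)\zeta=\bigl(I+R_j+M(u_0+u_j)v^T\bigr)\zeta,\qquad\|R_j\|\le4 .
\end{equation}
All continuations produce the same observer state at time $3l+2$. By~\eqref{eq:c}, they also produce the same data $(A,C,y)$ on $[3l+2,3l+3]$. Hence they have the same observer state and the same estimate $\hat x$ at time $3l+3$.

Let $v_1^+,\dots,v_{2N}^+$ be obtained from $u_1,\dots,u_{2N}$ by Gram--Schmidt orthonormalization. They lie in the source of the next stage, and $u_j^Tv_j^+\ge1/2$ by~\eqref{eq:indep}. Since $\|u_0\|\le2$, at most $64$ indices satisfy $|u_0^Tv_j^+|>1/4$. Discard them. For $j\ne j'$, relations~\eqref{eq:coupling} and~\eqref{eq:indep} give
\[
\|\zeta_j^+-\zeta_{j'}^+\|=\|(S_j-S_{j'})\zeta\|\ge\frac{M\beta}2-4\|\zeta\|\ge\frac{2M\beta}5 .
\]
Thus at most one $\zeta_j^+$ is closer than $M\beta/5$ to $e^{8(3l+3)}\hat x$. Discard this index too, and retain $N$ of the at least $2N-65\ge N$ remaining ones. For these, \eqref{eq:next} yields
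\begin{equation}\label{eq:growth}
|(v_j^+)^T\zeta_j^+|\ge\Bigl(\frac M4-100\Bigr)\beta\ge\frac{M\beta}5,\qquad\|\zeta_j^+\|\le(4M+100)\beta\le20\Bigl(\frac M4-100\Bigr)\beta .
\end{equation}
This is~\eqref{eq:inv} for $l+1$. Since $M/5\ge e^{27}$, every retained history satisfies
\[
\|e(3l+3)\|\ge e^{-24(l+1)}(M/5)^{l+1}\ge e^{3l+3}.
\]

Each selected history extends the previously selected one. Together they define a smooth pair $(A,C)$ and a solution on $[0,\infty)$ for which~\eqref{eq:div} holds. From now on, let $v_l$ and $c_l$ denote the vectors $v$ and $c$ of stage $l$ of this history, and let $u_l'$ and $u_l''$ be the target vectors of its first and second coupling. By construction,
\begin{equation}\label{eq:angles}
\|u_l'\|,\|u_l''\|\le2,\qquad|v_{l+1}^Tu_l'|\le\tfrac14,\qquad v_{l+1}^Tu_l''\ge\tfrac12,\qquad c_l^T(u_l'+u_l'')\ge\tfrac12 .
\end{equation}
Condition (i) of Definition~\ref{def:class} holds for any $a_0\ge8+24M$. It remains to check (ii), (iii) and the dichotomy.

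\emph{Step 2: a cone estimate.} For $s\in[3l,3l+3]$,
\[
\Psi(3l+3,s)=I+R+Muv_l^T,\qquad\|R\|\le4,
\]
where $u=\vartheta u_l'+u_l''$ or $u=\vartheta u_l''$ for some $\vartheta\in[0,1]$. In both cases $v_{l+1}^Tu\ge\|u\|/16$ by~\eqref{eq:angles}. Let $z^+=\Psi(3l+3,s)z$ and assume that
\begin{equation}\label{eq:cone}
|v_{l+1}^Tz^+|\le\|z^+\|/32 .
\end{equation}
With $\rho=M\|u\|\,|v_l^Tz|$, this implies $\rho/16-5\|z\|\le(5\|z\|+\rho)/32$, that is, $\rho\le165\|z\|$. If $s=3l$, then $u=u_l'+u_l''$ and $\|u\|\ge1/2$. Hence~\eqref{eq:cone} implies
\begin{equation}\label{eq:back}
\|z^+\|\le170\|z\|,\qquad\text{and, if }s=3l,\qquad|v_l^Tz|\le\frac{330}{M}\|z\|\le\frac{\|z\|}{32}.
\end{equation}
In particular, \eqref{eq:cone} propagates backwards through complete stages.

\emph{Step 3: condition (ii).} Let $[s,t]$ meet exactly $q$ of the intervals $[3l,3l+2]$. If $q\le1$, then by~\eqref{eq:coupling} the matrix $\Psi(t,s)$ is within $1+(t-s)+2\delta$ of a matrix of rank at most one. Thus $\sigma_2(\Psi(t,s))\le Ke^{t-s}$.

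If $q\ge2$, let $[3l,3l+2]$ be the last of these intervals, and consider the hyperplane of all $z$ with $v_l^T\Psi(3l,s)z=0$. Repeated use of~\eqref{eq:back} gives $\|\Psi(3l,s)z\|\le170^{q-1}\|z\|$. The rank one part of $\Psi(t,3l)$ annihilates $\Psi(3l,s)z$, so the rest of the interval contributes a factor of at most $5$. Since $[s,t]$ contains $q-1$ measurement intervals,
\[
\sigma_2(\Psi(t,s))\le5\cdot170^{q-1}\le e^{7(q-1)}\le e^{7(t-s)} .
\]
In both cases $\sigma_2(\Phi_A(t,s))\le Ke^{-(t-s)}$.

\emph{Step 4: condition (iii).} In stage $l$, put $u=u_l'+u_l''$ and $\Pi=uc_l^T/(c_l^Tu)$. By~\eqref{eq:angles}, $\Pi$ is a projection of norm at most $8$. Choose $L=29u/(c_l^Tu)$ on the measurement interval and $L=0$ during the couplings. The matrix $e^{-29\Pi}=I-(1-1/M)\Pi$ has norm at most $9$ and maps $u$ to $u/M$. Therefore
\[
\|\Phi_{A-LC}(3l+3,3l)\|=e^{-24}\bigl\|e^{-29\Pi}(I+R)+uv_l^T\bigr\|\le49e^{-24}\le e^{-3}.
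\]
Since $A$, $L$ and $C$ are bounded by absolute constants, (iii) holds with an absolute constant $a_0$.

\emph{Step 5: dichotomy.} Let $H$ be an accumulation point of the hyperplanes $\{z:v_l^T\Psi(3l,0)z=0\}$ as $l\to\infty$. By Step~2 and continuity, solutions starting in $H$ satisfy~\eqref{eq:cone} in every stage. They therefore obey $\|x(3l+3)\|\le170e^{-24}\|x(3l)\|$ and decay at a uniform exponential rate. By~\eqref{eq:inv} and~\eqref{eq:growth}, the solution from Step~1 grows at a uniform exponential rate. For bounded $A$, these two properties imply an exponential dichotomy~\cite[Lecture 2]{Coppel}.
\end{proof}

\begin{remark}[Observable systems]
With $r=n-d+1$ outputs, the pair can be made uniformly completely observable with absolute constants. During each measurement interval, also measure all coordinates outside the target, weighted by $\chi(t-3l-2)$. They are the same for all continuations, so the proof is unchanged. The outputs of stages $l$ and $l+1$ then display every coordinate of $\zeta(3l+3)$. This bounds the observability Gramian from below on every window of length $9$.
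\end{remark}

\begin{remark}[Sparse systems]
The bound is not caused by $A(t)$ being a dense matrix. Each pulse in~\eqref{eq:pulse} can be replaced by $d^2$ consecutive pulses, one for each entry, with the same total integral. Integrals over parts of a slot are then at most $12M\sqrt d/J$, which is absorbed by a larger $J$. Thus the theorem also holds with at most one nonzero entry in $A(t)+8I$ at each time, if $a$ and $b$ are allowed to depend on $n$.
\end{remark}

\section{Bounded Input Bounded State Stability}\label{sec:bibs}
In Theorem~\ref{thm:main} the plant is chosen after the observer has been initialized. Tangent space observers are started from a random frame precisely to avoid exceptional initializations~\cite{TSSHP}. This section shows that in the presence of unknown inputs the plant can be chosen first, and that the observer may even use fresh randomness at all times.

\begin{definition}[Continuous time invariant randomized observer]\label{def:rand}
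Let $\Xi\subset\R^m$ be closed, and let $\omega_0,\omega_1,\dots$ be independent and identically distributed seeds. On $[j,j+1]$ the observer applies transition maps $\varphi^{\omega_j}_{t,s}$, $0\le s\le t\le1$, as in Definition~\ref{def:obs}, to the shifted data. These maps are measurable in the seed and jointly continuous in the state and the data. The estimate is a continuous function of $\xi(t)$ and $\nu(t)$. The initial state may be random. The initial state, the seeds and the plant are independent.
\end{definition}

Time invariance is thus only required in distribution and for integer shifts. Deterministic observers correspond to constant seeds.

\begin{theorem}[One plant for all observers]\label{thm:bibs}
For every $n\ge2$ and $K>1$ there is a random triple $(A,C,w)$ with $r=1$ and the following properties.
\begin{enumerate}
\item[(a)] Every realization satisfies $(A,C)\in\Sigma^*$ and $\|w(t)\|\le1$. The solution of~\eqref{eq:sys} with $x(0)=0$ vanishes at a sequence of times $t_j\to\infty$.
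\item[(b)] Almost surely, $\dot x=A(t)x$ is forward regular and all its Lyapunov exponents are at most $-1$.
\item[(c)] For this solution and every observer as in Definition~\ref{def:rand} of order $m\le c_0n^2$, almost surely
\[
\sup_{t\ge0}\|e(t)\|=\infty\qquad\text{or}\qquad\lim_{j\to\infty}\|\xi(t_j)\|=\infty .
\]
\end{enumerate}
\end{theorem}

Suppose that $\xi=(\hat x,\xi')$, where $\xi'$ collects frames, reduced covariance matrices and similar variables. Since $e(t_j)=-\hat x(t_j)$, statement (c) implies that the state $(e,\xi')$ of the error system is almost surely unbounded. If $\xi'$ stays bounded, the error itself is unbounded. On the same plant, both $e$ and $P$ of the Kalman--Bucy filter are bounded.

\begin{proof}
Call a triple $(A,C,w)$ on $[0,T]$, with $T$ a positive integer, a \emph{test} if the following holds:
\begin{itemize}
\item $(A,C)$ satisfies the conditions defining $\Sigma^*$ on $[0,T]$ with some gain $L$, and
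\begin{equation}\label{eq:rest}
\|\Phi_A(T,s)\|\le e^{-(T-s)},\qquad\|\Phi_{A-LC}(T,s)\|\le e^{-(T-s)},\qquad0\le s\le T;
\end{equation}
\item $w$ is continuous, $\|w\|\le1$, and $x(0)=0$ leads to $x(T)=0$;
\item $(A,C,w)=(-8I,0,0)$ near both endpoints.
\end{itemize}
For each $T$, the tests form a nonempty separable metric space under the supremum norm. Choose a countable dense subset for each $T$. On the union of these subsets, choose a probability distribution that gives positive mass to every element and satisfies $\E T<\infty$. The plant is the concatenation of independent tests with this distribution, and $0=t_0<t_1<\cdots$ are their starting times. No observer enters this definition.

If $s\le t_j\le t\le t_{j+1}$, then~\eqref{eq:rest} gives $\|\Phi_A(t_j,s)\|\le e^{-(t_j-s)}$ and thus
\[
\sigma_2(\Phi_A(t,s))\le\sigma_2(\Phi_A(t,t_j))\,\|\Phi_A(t_j,s)\|\le Ke^{-(t-s)} .
\]
The same factorization applies to $\Phi_{A-LC}$. This proves (a).

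The matrices $\Phi_A(t_{j+1},t_j)$ are independent and identically distributed. The logarithms of their norms, and of the norms of their inverses, are at most $a_0(t_{j+1}-t_j)$. By Oseledets' theorem~\cite{Oseledets}, their products are almost surely forward regular. This carries over to continuous time, because $A$ is bounded, $t_j/j\to\E T$ and $(t_{j+1}-t_j)/j\to0$. The bound $\|\Phi_A(t_j,0)\|\le e^{-t_j}$ completes (b).

For (c), fix the observer and a number $R>0$. Say that a test succeeds if, starting from $x(0)=0$, the error exceeds $R$ in norm at some integer time of the test.

First it is shown that \emph{for every initial observer state and every fixed sequence of seeds, some test succeeds}. On $[0,1]$, use $A=-8I$ and $C=0$. The observer state at time $1$ then does not depend on $w$. With the seeds fixed, the observer from time $1$ on satisfies Definition~\ref{def:obs}. So does its rescaled version, which multiplies $y$ by $\varepsilon=e^{-8}/2$ and divides the estimate by $\varepsilon$. Theorem~\ref{thm:main} therefore provides coefficients on $[1,\infty)$ and a unit vector $x_0$ such that $x(1)=\varepsilon x_0$ results in $\|e(1+3l)\|\ge\varepsilon e^{3l}$ for all $l\ge1$. This value of $x(1)$ is produced by the input
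\[
w(t)=\varepsilon\chi(t)e^{8(1-t)}x_0,\qquad0\le t\le1,
\]
whose norm is at most one. Follow these coefficients with $w=0$ for $l$ stages, where $\varepsilon e^{3l}>R$. Then continue with $A=-8I$, $C=0$ and $L=0$ up to an integer time $T$, so large that~\eqref{eq:rest} holds and $\|x(T-1)\|\le1/2$. On the last unit interval, the input $w(T-1+\tau)=-\chi(\tau)e^{-8\tau}x(T-1)$ gives $x(T)=0$. The added intervals only multiply the transition matrices by scalars of the form $e^{-8\tau}$, so the conditions of $\Sigma^*$ persist. The result is a successful test.

For fixed seeds, success is an open condition on the initial observer state and the test. Hence some test from the countable dense family succeeds as well. Let $q(\xi)$ be the probability, over the seeds and one random test, of success from the state $\xi$. It follows that $q(\xi)>0$ for every $\xi\in\Xi$. By openness and Fatou's lemma, $q$ is lower semicontinuous. It therefore has a positive lower bound on each compact set $\{\xi\in\Xi:\|\xi\|\le\rho\}$.

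Given the past up to $t_j$, the next test succeeds with probability $q(\xi(t_j))$. On the event that $\|\xi(t_j)\|$ does not tend to infinity, $\sum_jq(\xi(t_j))=\infty$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many tests succeed almost surely on this event. Letting $R$ run through the positive integers proves (c).
\end{proof}

\section{Observer Design for Systems without Overshoot}\label{sec:design}
The constants $c_0$ and $a_0$ do not deteriorate as $K$ decreases to one; only the bound on the derivatives grows. At $K=1$, however, linear order suffices for every bound on the derivatives. The observer below keeps the Riccati matrix in the form identity plus low rank by shrinking its leading eigenvalues. This device is adapted from the Frequent Directions sketch~\cite{GLPW}, with a logarithmic determinant in place of the trace.

Let $k\ge1$ and $\varrho=\lceil k(4a+2)\rceil$. Assume $\varrho<n$, since otherwise the Kalman--Bucy filter already meets the bound on the order stated below. For a step size $h>0$, put $t_j=jh$, $A_j=A(t_j)$, $C_j=C(t_j)$ and $G_j=e^{h/2}e^{hA_j}$. Starting from $P_0=I$, compute
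\begin{equation}\label{eq:ric}
\begin{aligned}
S_j&=(P_j^{-1}+hC_j^TC_j)^{-1},&\qquad\tilde P_j&=G_jS_jG_j^T,\\
\psi_j&=\max\{1,\lambda_{\varrho+1}(\tilde P_j)\},&P_{j+1}&=\max\{1,\tilde P_j/\psi_j\},
\end{aligned}
\end{equation}
where the last maximum is applied to each eigenvalue. Then $P_j-I$ is positive semidefinite and has rank at most $\varrho$. The estimate evolves according to
\begin{equation}\label{eq:est}
\dot{\hat x}=A(t)\hat x+P_jC^T(t)\bigl(y-C(t)\hat x\bigr),\qquad t_j\le t<t_{j+1}.
\end{equation}

\begin{theorem}[Linear order for $K=1$]\label{thm:design}
Equations~\eqref{eq:ric}--\eqref{eq:est} can be realized as an observer of order at most $n+4n\varrho$. There are $h>0$, depending only on $a$ and $b$, and $\gamma$, depending only on $a$, such that for every $(A,C)\in\Sigma_n(k,1,a,b)$ one has $\|P_j\|\le\gamma$ and
\[
\|e(t)\|\le\gamma\bigl(e^{-t/8}\|e(0)\|+\sup\|w\|\bigr).
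\]
\end{theorem}
\begin{proof}
On $(t_j,t_{j+1}]$ the observer stores $\hat x$, $P_j-I$ and $P_{j+1}-I$, and all updates are continuous. The symmetric matrices of rank at most $2\varrho$ form a closed algebraic cone of dimension at most $2n\varrho$. The kernel of a generic linear map into $\R^{2n\varrho}$ meets this cone only at zero. By homogeneity and compactness, such a map is injective with a Lipschitz inverse on the symmetric matrices of rank at most $\varrho$. This gives the stated order.

In the following, $h$ is sufficiently small and the constants in $O(\cdot)$ depend only on $a$ and $b$.

\emph{Bound on $P_j$.} From $P_j\succeq I$ it follows that $\tilde P_j\succeq e^{-2ah}(1+a^2h)^{-1}I\succeq(1-3a^2h)I$. Hence $P_{j+1}\preceq\tilde P_j+3a^2hI$. Let $L_j$ be the mean over $[t_j,t_{j+1}]$ of the gain in Definition~\ref{def:class}. Completing the square gives
\[
S_j\preceq(I-hL_jC_j)P_j(I-hL_jC_j)^T+hL_jL_j^T .
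\]
Consequently $P_{j+1}\preceq\Gamma_jP_j\Gamma_j^T+5a^2hI$, where
\[
\Gamma_j=G_j(I-hL_jC_j)=e^{h/2}\Phi_{A-LC}(t_{j+1},t_j)+O(h^2).
\]
Condition (iii) and the discrete Gronwall inequality yield $\|\Gamma_{j-1}\cdots\Gamma_i\|\le ae^{-(t_j-t_i)/4}$. Summing the geometric series shows that $P_j\preceq pI$ with $p=16a^4$.

\emph{Bound on the shrinkage.} Since $K=1$ and $e^{hA_j}=\Phi_A(t_{j+1},t_j)+O(h^2)$, one has $\sigma_{k+1}(G_j)\le1$. Also, $\|G_j\|\le e^{h(a+1/2)}$. For positive definite $P$, define
\[
\Lambda(P)=\sum_i\max\{0,\log\lambda_i(P)\}=\max_{0\le l\le n}\sum_{i\le l}\log\lambda_i(P).
\]
The product of the $l$ largest singular values is submultiplicative, and $S_j\preceq P_j$. Therefore $\Lambda(\tilde P_j)\le\Lambda(P_j)+k(2a+1)h$. If $\psi_j>1$, the update divides the $\varrho+1$ largest eigenvalues by $\psi_j$ and leaves them at least one. Thus
\[
\Lambda(P_{j+1})\le\Lambda(P_j)+k(2a+1)h-(\varrho+1)\log\psi_j .
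\]
Summation, together with $0\le\Lambda(P_j)\le\varrho\log p$ and the choice of $\varrho$, gives
\begin{equation}\label{eq:psi}
\psi_i\cdots\psi_{j-1}\le p\,e^{(t_j-t_i)/2}.
\end{equation}

\emph{Error system.} Let $F_j=e^{hA_j}S_jP_j^{-1}=e^{hA_j}(I+hP_jC_j^TC_j)^{-1}$. Since $S_jP_j^{-1}S_j\preceq S_j$,
\[
F_jP_jF_j^T\preceq e^{-h}\tilde P_j\preceq e^{-h}\psi_jP_{j+1}.
\]
The transition matrix $\Theta_j$ of $\dot e=(A-P_jC^TC)e$ over $[t_j,t_{j+1}]$ equals $F_j+O(h^2)$. Hence
\[
\|P_{j+1}^{-1/2}\Theta_jP_j^{1/2}\|\le\sqrt{\psi_j}\,e^{-h/2}+O(h^2)\le\sqrt{\psi_j}\,e^{-3h/8}.
\]
With~\eqref{eq:psi} and $I\preceq P_j\preceq pI$, this yields $\|\Theta_{j-1}\cdots\Theta_i\|\le p\,e^{-(t_j-t_i)/8}$. The coefficients of the error system are bounded in terms of $a$, so the same decay holds between arbitrary times with a constant depending only on $a$. Variation of constants completes the proof.
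\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}
Uniform detectability and a small number of non-stable directions do not guarantee that a small continuous online observer exists. One unstable direction and an arbitrarily small overshoot already force the order to grow like that of the Kalman--Bucy filter. Within continuous time invariant observers, randomization does not restore almost sure boundedness under bounded inputs. Robustness guarantees for reduced observers therefore need additional hypotheses, such as those of~\cite{TZSFH,TSSHP} or the absence of overshoot used in Section~\ref{sec:design}.

Two questions remain open. The first is the best value of $c_0$, which has not been optimized here. The second is whether the lower bound persists when the derivatives of the coefficients are bounded independently of $n$. The factor $\log n$ enters only through the sampling step~\eqref{eq:round}.

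\begin{thebibliography}{99}\small
\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, \emph{Compressed sensing and best $k$-term approximation}, J. Amer. Math. Soc., 22 (2009), pp.~211--231.
\bibitem{Coppel} W.~A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Math. 629, Springer, 1978.
\bibitem{DKS} Y.~Dagan, G.~Kur, and O.~Shamir, \emph{Space lower bounds for linear prediction in the streaming model}, in Proc. COLT, 2019; arXiv:1902.03498.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.
\bibitem{DHM} R.~DeVore, R.~Howard, and C.~Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math., 63 (1989), pp.~469--478.
\bibitem{FZ} J.~Frank and S.~Zhuk, \emph{A detectability criterion and data assimilation for nonlinear differential equations}, Nonlinearity, 31 (2018); arXiv:1711.05039.
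\bibitem{GLPW} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff, \emph{Frequent Directions: simple and deterministic matrix sketching}, SIAM J. Comput., 45 (2016), pp.~1762--1792.
\bibitem{Gromov} M.~Gromov, \emph{Isoperimetry of waists and concentration of maps}, Geom. Funct. Anal., 13 (2003), pp.~178--215.
\bibitem{GCB} C.~Grudzien, A.~Carrassi, and M.~Bocquet, \emph{Asymptotic forecast uncertainty and the unstable subspace in the presence of additive model error}, SIAM/ASA J. Uncertain. Quantif., 6 (2018); arXiv:1707.08334.
\bibitem{Klartag} B.~Klartag, \emph{Convex geometry and waist inequalities}, Geom. Funct. Anal., 27 (2017); arXiv:1608.04121.
\bibitem{Ohki} K.~Ohki, \emph{On the Oja-flow-based low-rank approximation of Kalman--Bucy filters for linear time-varying systems}, arXiv:2607.29034, 2026.
\bibitem{Oseledets} V.~I. Oseledets, \emph{A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems}, Trans. Moscow Math. Soc., 19 (1968), pp.~197--231.
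\bibitem{RPK} R.~Ravi, A.~M. Pascoal, and P.~P. Khargonekar, \emph{Normalized coprime factorizations for linear time-varying systems}, Systems Control Lett., 18 (1992), pp.~455--465.
\bibitem{SSV} V.~Sharan, A.~Sidford, and G.~Valiant, \emph{Memory-sample tradeoffs for linear regression with small error}, in Proc. STOC, 2019.
\bibitem{TSSHP} M.~Tranninger, R.~Seeber, M.~Steinberger, M.~Horn, and C.~P\"otzsche, \emph{Detectability conditions and state estimation for linear time-varying and nonlinear systems}, SIAM J. Control Optim., 60 (2022), pp.~2514--2537.
\bibitem{TZSFH} M.~Tranninger, S.~Zhuk, M.~Steinberger, L.~Fridman, and M.~Horn, \emph{Non-uniform stability, detectability, and, sliding mode observer design for time varying systems with unknown inputs}, arXiv:1809.06460, 2018.
\bibitem{TP} A.~Trevisan and L.~Palatella, \emph{On the Kalman filter error covariance collapse into the unstable subspace}, Nonlin. Processes Geophys., 18 (2011), pp.~243--250.
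\bibitem{Tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.
\end{thebibliography}

\end{document}
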